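\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Composite Neural Network: A Short Proof of the Performance Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A composite neural network joins frozen pre-trained components by trainable connections. Yang and Chen showed that, for $K$ components, $N$ samples and $H$ hidden layers, some choice of weights has a smaller training loss than every component with probability at least $(1-(K+1)/\sqrt{N})^H$. This work gives a short proof of their guarantee. We carry the best component to the output along a single path and use the output bias to cancel its mean error. The proof needs only the expansion of a square, the chain rule and a union bound. In the random model of Yang and Chen it gives probability one at every depth, under a weaker condition on the activation functions.
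\end{abstract}

\section{Introduction}
Pre-trained models are often reused as parts of a larger network. Their weights are frozen, and only the connections among them are learned. A basic question is whether the resulting network can do strictly better than its best part.

Yang and Chen~\cite{YC} answered this question with two theorems, one for a single hidden layer and one for any number of layers. Their proof, which also appears in~\cite{YC2}, is the only one we know of. It solves the least-squares problem over all components and invokes a Johnson--Lindenstrauss estimate to argue that the solution is rarely a component itself. It then handles non-linear activations through the inverse function theorem and Taylor's theorem, and handles width and depth by induction. In all, it takes nine lemmas and a proposition.

Our starting point is that a strict improvement does not require the best combination of components. If the best component has mean error $d$, adding the constant $d$ lowers its loss by exactly $d^2$. The condition $d=0$ is one linear equation, so no estimate of angles is needed. Moreover, only one signal has to reach the output, so the rest of the architecture plays no role.

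This paper makes three contributions. (1) We prove the single-layer theorem from one explicit formula for the weights. (2) We extend that formula to any architecture by the chain rule, with no loss of probability per layer. (3) We show that the probability equals one in the original model, and we identify the one label vector that has to be excluded from the multi-layer statement.

Section II fixes the notation, and Section III contains the complete proof. Section IV credits and compares earlier work, and Section V concludes. The appendix, which the main proof does not use, treats other readings of the probability model.

\section{Concept of Composite Neural Network}
We follow the notation of~\cite{YC}, including its convention of scalar outputs. Write $[K]=\{1,\dots,K\}$ and $[K]^+=[K]\cup\{0\}$, where $K\geq1$. The training data are $(\mathbf{x}^{(i)},y^{(i)})$ for $i\in[N]$, and $\vec y\in\R^N$ is the vector of labels. A function $h$ of the input has the output vector and the loss
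\[
\vec h=\bigl(h(\mathbf{x}^{(1)}),\dots,h(\mathbf{x}^{(N)})\bigr),
\qquad
\E(h)=\frac1N\|\vec h-\vec y\|^2 .
\]
The pre-trained components are $f_1,\dots,f_K$, and $f_0$ is the constant function $1$. The symbol $L$ stands for a trainable linear combination with a bias.

A \emph{composite network} $g_{\mathbf\Theta}$ is a finite directed acyclic graph with a root. Its sources are the components, each of which has a path to the root. Every other node forms a linear combination $L$ of its incoming values. A hidden node then applies its activation function $\sigma:\R\to\R$, which may be the identity, whereas the root outputs the combination itself. The weights and biases are collected in $\mathbf\Theta$. For example,
\begin{equation}\label{eq:chain}
L_{(H)}\bigl(\sigma_{(H)}\bigl(\cdots L_{(1)}(\sigma_{(1)}(L_{(0)}(f_1,\dots,f_K)))\cdots\bigr)\bigr)
\end{equation}
has $H$ hidden layers. The definition also allows wider layers and components that enter at different layers. Non-instantiated components may be present as further sources; their internal weights can be fixed arbitrarily.

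\section{Theoretical Analysis}
The results of~\cite{YC} are stated under four assumptions.
\begin{enumerate}
\item[A1.] The vectors $\vec f_0,\dots,\vec f_K$ are linearly independent.
\item[A2.] No component is perfect: $\vec f_j\neq\vec y$ for $j\in[K]$.
\item[A3.] Each activation is twice continuously differentiable, and its derivative is non-zero somewhere.
\item[A4.] $K<2\sqrt N-1$.
\end{enumerate}
Put $q=1-(K+1)/\sqrt N$. Theorem~1 of~\cite{YC} asserts that, with probability at least $q$, a single-layer network has weights whose loss is below $\min_{j\in[K]}\E(f_j)$. Theorem~2 of~\cite{YC} asserts that, with probability at least $q^H$, a network with $H$ hidden layers has weights whose loss is below $\min_{j\in[K]^+}\E(f_j)$.

These statements do not name a probability space, but their proofs supply one \cite[Lemmas 2 and 3]{YC}. The vector $\vec y$ is given, and each $\vec f_j$, $j\in[K]$, is a random unit vector, which we take to be uniform as in the Johnson--Lindenstrauss lemma. We call this the \emph{spherical model}.

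We also keep $\vec y$ fixed, but allow any joint distribution of $\vec f_1,\dots,\vec f_K$. Let $p$ be a number such that
\begin{equation}\label{eq:p}
\Pr\{\vec f_j\in P\}\leq p
\quad\text{for all $j\in[K]$ and all affine hyperplanes $P\subset\R^N$.}
\end{equation}
\emph{In the spherical model we can take $p=0$.} Indeed, A4 forces $N\geq2$, and a hyperplane then meets the unit sphere in a sphere of lower dimension, a point or the empty set, all of which have surface measure zero. We can also take $p=0$ whenever each $\vec f_j$ has a density on $\R^N$.

In place of A1--A4, the proofs below assume only the following consequence of A3, which ReLU satisfies as well.
\begin{enumerate}
\item[A3$'$.] Each activation has a non-zero derivative at some point.
\end{enumerate}
We use one identity. If $\vec v\neq\vec0$, expanding the square gives
\begin{equation}\label{eq:step}
\E(h+av)=\E(h)-\frac{a^2\|\vec v\|^2}{N}
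\qquad\text{for}\quad a=\frac{\langle\vec y-\vec h,\vec v\rangle}{\|\vec v\|^2}.
\end{equation}
In particular, if $d_j=\langle\vec y-\vec f_j,\vec1\rangle/N$ denotes the mean error of $f_j$, then $\E(f_j+d_j)=\E(f_j)-d_j^2$.

\subsection{Single-Layer Composite Network}

\begin{theorem}\label{thm:single}
Let $g_{\mathbf\Theta}=L_{(1)}(\sigma(L_{(0)}(f_1,\dots,f_K)))$. With probability at least $1-Kp$, and hence with probability one in the spherical model, some $\mathbf\Theta$ satisfies
\[
\E(g_{\mathbf\Theta})<\min_{j\in[K]}\E(f_j).
\]
\end{theorem}

\begin{proof}
The equation $d_j=0$ places $\vec f_j$ on the fixed hyperplane $\{\vec v:\langle\vec v,\vec1\rangle=\langle\vec y,\vec1\rangle\}$. By the union bound, $d_1,\dots,d_K$ are all non-zero with probability at least $1-Kp$. Suppose they are, and let $j\in[K]$ minimize $\E(f_j)$. Choose $z$ with $\sigma'(z)\neq0$. For $t\neq0$, the function
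\[
g_t=d_j+\frac{\sigma(z+tf_j)-\sigma(z)}{t\,\sigma'(z)}
\]
is a network of the required form. By the definition of the derivative, $g_t\to f_j+d_j$ at each of the $N$ inputs as $t\to0$. Hence
\[
\E(g_t)\to\E(f_j)-d_j^2<\E(f_j),
\]
and every sufficiently small $t\neq0$ works.
\end{proof}

\subsection{Complicated Composite Network}
The same limit is available in any architecture.

\begin{lemma}\label{lem:path}
For any composite network, any $j\in[K]$ and any $a,b\in\R$, there are weights $\mathbf\Theta_t$, $t\neq0$, such that $g_{\mathbf\Theta_t}\to af_j+b$ pointwise as $t\to0$.
\end{lemma}

\begin{proof}
Choose a path from $f_j$ to the root, and give weight zero to all edges outside it. Let $\sigma_1,\dots,\sigma_m$ be the activations along the path, choose $z_k$ with $\sigma_k'(z_k)\neq0$, and put
\[
\phi_k(s)=\frac{\sigma_k(z_k+s)-\sigma_k(z_k)}{\sigma_k'(z_k)},
\qquad\text{so that}\quad \phi_k(0)=0,\quad\phi_k'(0)=1 .
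\]
Set $s_0=tf_j$ and $s_k=\phi_k(s_{k-1})$. Let the $k$-th hidden node apply $\sigma_k$ to $z_k+s_{k-1}$, and let the root output $as_m/t+b$. These are valid choices of weights, because $s_k$ is an affine function of the output of the $k$-th hidden node. The network then computes
\[
g_{\mathbf\Theta_t}=a\,\frac{\phi(tf_j)}{t}+b,
\qquad \phi=\phi_m\circ\cdots\circ\phi_1,
\]
where $\phi$ is the identity if $m=0$. We have $\phi(0)=0$, and $\phi'(0)=1$ by the chain rule. Thus $\phi(tf_j)/t\to f_j$.
\end{proof}

\begin{theorem}\label{thm:deep}
Consider any composite network with $K$ pre-trained components, and let $\vec y\neq\vec1$. With probability at least $1-(K+1)p$, and hence with probability one in the spherical model, some $\mathbf\Theta$ satisfies
\[
\E(g_{\mathbf\Theta})<\min_{j\in[K]^+}\E(f_j).
\]
\end{theorem}

\begin{proof}
Put $c=\langle\vec y-\vec1,\vec f_1\rangle$. Since $\vec y\neq\vec1$, the equation $c=0$ places $\vec f_1$ on a fixed hyperplane. So $c,d_1,\dots,d_K$ are all non-zero with probability at least $1-(K+1)p$. Suppose they are, let $j\in[K]^+$ minimize $\E(f_j)$, and set
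\[
u=\begin{cases}
f_j+d_j & \text{if } j\geq1,\\
1+cf_1/\|\vec f_1\|^2 & \text{if } j=0.
\end{cases}
\]
By~\eqref{eq:step}, $\E(u)<\E(f_j)$. Lemma~\ref{lem:path} gives weights with $\E(g_{\mathbf\Theta_t})\to\E(u)$, so every sufficiently small $t\neq0$ works.
\end{proof}

Under A4 we have $|q|<1$, so probability one exceeds both bounds $q$ and $q^H$ of~\cite{YC}. Outside the spherical model, $p\leq1/\sqrt N$ already gives the bound $q$ at every depth.

The condition $\vec y\neq\vec1$ is A2 for the index $j=0$. It is not written in~\cite{YC}, but it cannot be omitted: if $\vec y=\vec1$, then $\E(f_0)=0$ and no loss is smaller. For that label vector, the case $j\geq1$ of the proof still gives a loss below $\min_{j\in[K]}\E(f_j)$ with probability at least $1-Kp$.

The zero weights in Lemma~\ref{lem:path} are only a convenience. For continuous activations the loss is continuous in $\mathbf\Theta$, so a small perturbation makes every weight non-zero and preserves the strict inequality.

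\section{Related Work}
We discuss the original proof first, and then the sources of the two elementary tools used above.

\textbf{Composite Networks.}
The framework and both guarantees are due to Yang and Chen~\cite{YC,YC2}. We keep their plan of finding an affine improvement and imitating it with a scaled activation, as well as their union bound over components. They observe that if $f_j$ is the best linear combination, then $\langle\vec f_j-\vec y,\vec f_i\rangle=0$ for all $i\in[K]^+$. They go on to study the equation with $i=j$, which is quadratic in $\vec f_j$. We use the equation with $i=0$, which is linear. For depth, they work with the network~\eqref{eq:chain} and ask for a new improvement at every layer, which produces the exponent $H$. We improve once and pass the result through the layers. Table~\ref{tab:compare} summarizes the differences. Their intermediate results on enlarging a trained network \cite[Lemmas 8 and 9]{YC} are neither used nor reproved here.

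\begin{table}[ht]
\centering
\caption{Ingredients of the two proofs}\label{tab:compare}
\begin{tabular}{l|l|l}
\toprule
Step & Yang and Chen~\cite{YC} & This paper\\
\midrule
Affine improvement & normal equations, inverse Gram matrix & identity~\eqref{eq:step}\\
Strictness & Johnson--Lindenstrauss estimate, angles of a triangle & hyperplanes have measure zero\\
Activation & inverse function theorem, Taylor remainder & definition of the derivative\\
Width and depth & two inductions, conditional probabilities & chain rule on one path\\
\midrule
Probability (spherical model) & at least $(1-(K+1)/\sqrt N)^H$ & one\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Approximating the Identity.}
It is well known that a rescaled neuron approximates the identity. The difference quotient in Theorem~\ref{thm:single} is the one used by Kidger and Lyons \cite[Lemma 4.1]{KL}, and its logistic case is Example~2 of~\cite{YC}. Petersen and Zech \cite[Section 3.1.3]{PZ} give a version for deep networks. Lemma~\ref{lem:path} is a pointwise form of this idea. Since the training set is finite, it needs no error estimate.

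\textbf{Bias Correction and Stacking.}
Splitting the squared mean error off the mean squared error is classical; see, for instance, Mincer and Zarnowitz~\cite{MZ}. Granger and Ramanathan~\cite{GR} recommended a constant term when forecasts are combined. Learning a combination of predictors is the stacking method of Wolpert~\cite{W} and Breiman~\cite{B}. For nested least-squares estimators, Chen, Klusowski and Tan~\cite{CKT} give conditions under which stacking has strictly smaller population risk than the best single estimator. That is a different question from the one about training loss considered here.

\section{Conclusions}
The guarantee of Yang and Chen follows from correcting one component and carrying it along one path. In their model it holds almost surely, whatever the depth and width of the network. As in the original theorems, the conclusion is that weights with a smaller training loss exist. The proof shows that this does not depend on any cooperation among the pre-trained components. An explanation of the practical benefit of combining them would therefore have to address the size of the gain or the loss on unseen data.

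\begin{thebibliography}{9}
\bibitem{YC} M.-C. Yang and M. C. Chen, ``Composite neural network: Theory and application to PM2.5 prediction,'' arXiv:1910.09739, 2019; accepted by \emph{IEEE Trans. Knowl. Data Eng.}
\bibitem{YC2} M.-C. Yang and M. C. Chen, ``Theoretical investigation of composite neural network,'' arXiv:1910.09351, 2019.
\bibitem{KL} P. Kidger and T. Lyons, ``Universal approximation with deep narrow networks,'' in \emph{Proc. COLT}, 2020; arXiv:1905.08539.
\bibitem{PZ} P. Petersen and J. Zech, ``Mathematical theory of deep learning,'' arXiv:2407.18384, 2024.
\bibitem{MZ} J. Mincer and V. Zarnowitz, ``The evaluation of economic forecasts,'' in \emph{Economic Forecasts and Expectations}. NBER, 1969.
\bibitem{GR} C. W. J. Granger and R. Ramanathan, ``Improved methods of combining forecasts,'' \emph{J. Forecasting}, vol.~3, pp.~197--204, 1984.
\bibitem{W} D. H. Wolpert, ``Stacked generalization,'' \emph{Neural Networks}, vol.~5, pp.~241--259, 1992.
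\bibitem{B} L. Breiman, ``Stacked regressions,'' \emph{Machine Learning}, vol.~24, pp.~49--64, 1996.
\bibitem{CKT} X. Chen, J. M. Klusowski, and Y. S. Tan, ``Error reduction from stacked regressions,'' arXiv:2309.09880, 2023.
\end{thebibliography}

\appendix[Other Probability Models]
The randomness in~\cite{YC} is described informally, so we check that the argument also covers three other readings. Reading (c) assumes only the estimate that enters the union bound in \cite[Lemma 4]{YC}, where $p=1/\sqrt N$.

\begin{proposition}
Theorems~\ref{thm:single} and~\ref{thm:deep} remain true if~\eqref{eq:p} is replaced by any one of the following conditions.
\begin{enumerate}
\item[(a)] $N\geq2$, $p=0$, the vector $\vec y$ is fixed, and each $\vec f_j$, $j\in[K]$, is non-zero with a uniformly distributed direction. The lengths are arbitrary and may depend on the directions and on $\vec y$.
\item[(b)] The components are fixed, and $\vec y$ is random and lies in each affine hyperplane with probability at most $p$.
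\item[(c)] $\Pr\{\langle\vec y-\vec f_j,\vec f_j\rangle=0\}\leq p$ for every $j\in[K]^+$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $e_j=\langle\vec y-\vec f_j,\vec f_j\rangle$. Apply~\eqref{eq:step} to $h=f_j$ with $v=1$ or $v=f_j$, and then apply Lemma~\ref{lem:path}. This shows that the network can beat $f_j$ unless $d_j=e_j=0$. The index $j=0$ is included, since the lemma with $a=0$ gives all constants. Under (b), each event $d_j=0$ has probability at most $p$. Under (c), so does each event $e_j=0$. The union bound settles both cases.

For (a), let $j\geq1$ and write $\vec f_j=\rho\vec w$ with $\rho>0$ and $\|\vec w\|=1$. The equation $e_j=0$ gives $\rho=\langle\vec w,\vec y\rangle$, which is impossible if $\vec y=\vec0$. So assume $\vec y\neq\vec0$. Substituting this value of $\rho$ into $d_j=0$ gives
\[
Q(\vec w):=\langle\vec w,\vec y\rangle\langle\vec w,\vec1\rangle-\langle\vec y,\vec1\rangle\|\vec w\|^2=0 .
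\]
The quadratic form $Q$ on $\R^N$ is not identically zero. Indeed, if $\langle\vec y,\vec1\rangle\neq0$, it is non-zero at every non-zero vector orthogonal to $\vec1$, and otherwise $Q(\vec y+\vec1)=N\|\vec y\|^2$. Its zero set is therefore a cone of Lebesgue measure zero, which a uniform direction almost surely avoids. The index $j=0$ is handled as in Theorem~\ref{thm:deep}, because the event $c=0$ depends only on the direction of $\vec f_1$.
\end{proof}

Some randomness is necessary, since A1--A4 alone do not imply the conclusion. The next example shows this, and also shows that discrete components can fail with probability of order $1/\sqrt N$.

\begin{example}
Let $N\geq4$ be even, let $K=1$, and let $\vec y=\frac N2(1,-1,0,\dots,0)$. Suppose that $\vec f_1\in\{-1,1\}^N$ begins with $(1,-1)$ and has sum zero. Then A1, A2 and A4 hold. The labels average to $1$ over the samples with $f_1=1$, and to $-1$ over the others. Hence no function of $f_1$ has a smaller loss than $f_1$, whatever the activation or depth. A uniformly random sign vector has this form with probability $2^{-N}\binom{N-2}{(N-2)/2}$, which is asymptotic to $1/\sqrt{8\pi N}$ by Stirling's formula.
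\end{example}

\end{document}
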